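# A computational threshold for sampling ordinal parameters from log-concave distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal parameters are often sampled by embedding them into a continuous space, in the hope that they will be as tractable as continuous ones. This article determines when the hope is justified. Consider a potential on $\mathbb R^d$ whose Hessian has eigenvalues in $[m,L]$, with $2m\le L\le1$, and in which each coordinate interacts with at most $\Delta\ge8$ coordinates. We restrict the corresponding log-concave density to $\mathbb Z^d$ and show that its tractability is decided by the single number $\Delta L^2/m$. Below a universal constant, the Gibbs sampler has a spectral gap of the same order as in continuous space, and discontinuous Hamiltonian Monte Carlo converges at a dimension-free rate. Above another universal constant, no polynomial-time sampler exists unless NP = RP. The positive result rests on a dimension-free lattice version of Prékopa's theorem. The negative result extends to condition numbers arbitrarily close to one.

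## 1. Introduction

Log-concavity is the standard setting for quantitative guarantees on Markov chain Monte Carlo. If the Hessian of a potential $U$ has eigenvalues in $[m,L]$, the density proportional to $e^{-U}$ can be sampled in time polynomial in the dimension $d$ and the condition number $\kappa=L/m$. Even the random-scan Gibbs sampler has spectral gap at least $1/(\kappa d)$ (Ascolani et al., 2024).

Many parameters, however, are integers, such as population sizes and latent counts. Their posterior is often given by a smooth formula evaluated only on a lattice. Building on Pakman & Paninski (2013), Nishimura et al. (2020) spread the mass of each lattice point over a cell and explore the resulting piecewise constant density with *discontinuous Hamiltonian Monte Carlo*. They caution that an arbitrary ordering of discrete values can create multi-modality, and recommend the method for ordinal parameters. Barboni et al. (2026) show that a related discrete dynamics converges to its continuous counterpart as the lattice is refined. These works leave a basic question open. How fine must the lattice be for a high-dimensional discrete target to be as easy as the continuous one?

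This article answers the question up to a universal constant. If each coordinate interacts with at most $\Delta$ coordinates, the critical mesh is

$$h\asymp \frac1L\Big(\frac m\Delta\Big)^{1/2},$$

whatever the dimension. On a finer lattice, coordinate-wise samplers relax as fast as they do in continuous space. On a coarser one, sampling is NP-hard in the worst case. Thus, up to a constant factor in the mesh, no polynomial-time algorithm covers a wider range of these classes than the embedding approach does.

The threshold is not the point at which the full conditionals start to look continuous. That happens at $h\asymp L^{-1/2}$, which is larger by the factor $(\Delta\kappa)^{1/2}$. There are intractable targets of bounded degree whose full conditionals are all log-concave and spread over thousands of lattice points.

The positive result requires new tools, because convexity of $U$ gives little pointwise information about its second differences. We show that convexity reappears after the lattice distribution is smoothed by Gaussian noise, with an error of order $\Delta L^2$. To control that error we establish a strengthened Efron–Stein inequality for dependent variables. The negative result exploits aliasing: oscillations too small to destroy convexity can encode a hard combinatorial problem once they are read only at the integers.

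## 2. Log-concave distributions on the integer lattice

### 2.1. Review of embedding and coordinate-wise samplers

Let $\mathcal U(m,L,\Delta)$ be the class of functions $U\in C^2(\mathbb R^d)$, in any dimension $d$, such that

$$mI\preceq\nabla^2U\preceq LI,\qquad \partial_i\partial_jU\equiv0\ \text{ for } j\notin N_i. \tag{1}$$

Here $m>0$, and the neighbourhoods satisfy $i\in N_i$, $|N_i|\le\Delta$, and $j\in N_i$ if and only if $i\in N_j$. Dense models correspond to $\Delta=d$. The target is

$$\mu(x)\propto e^{-U(x)},\qquad x\in\mathbb Z^d .$$

A lattice of mesh $h$ is covered by replacing $(m,L)$ with $(h^2m,h^2L)$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

The embedded parameter is $\theta=x+\xi$, where $\xi$ is uniform on $(-1/2,1/2]^d$ and independent of $x$. Write $\tilde\mu$ for its density. Let $P_i$ be the Metropolis update of $\theta_i$ with $\mathcal N(0,1/L)$ increments, and let $\phi_\lambda$ be the $\mathcal N(0,1/\lambda)$ density. The Dirichlet form of $P_i$ is

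$$\mathcal E_i(f)=\frac12\iint\{f(\theta+te_i)-f(\theta)\}^2\phi_L(t)\min\{\tilde\mu(\theta),\tilde\mu(\theta+te_i)\}\,dt\,d\theta . \tag{2}$$

Discontinuous Hamiltonian Monte Carlo gives each coordinate a standard Laplace momentum $p_i$ and a step length $\epsilon_i$. It moves $\theta_i$ by $\epsilon_i\operatorname{sign}(p_i)$ if $|p_i|$ exceeds the resulting increase in $-\log\tilde\mu$, and deducts the increase from $|p_i|$. Otherwise it negates $p_i$. One integration step applies this rule to all the coordinates in turn.

We use a version with randomized masses. Each iteration independently draws the momenta, a uniform ordering of the coordinates, step lengths $\epsilon_i\sim|\mathcal N(0,1/L)|$, and the number of integration steps. The kernel preserves $\tilde\mu$, and with one integration step it is the product of the $P_i$ in random order (Nishimura et al., 2020, Section 4.3).

### 2.2. The threshold

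**Theorem 1.** *There are universal constants $c,C>0$ such that, if $U\in\mathcal U(m,L,\Delta)$ and $\Delta L^2/m\le c$, then $\operatorname{cov}_\mu(x)\preceq(4/m)I$ and*

$$\operatorname{var}_{\tilde\mu}(f)\le C\kappa\sum_{i=1}^d\mathcal E_i(f)\qquad\text{for all } f\in L^2(\tilde\mu). \tag{3}$$

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(i) The random-scan Gibbs sampler for $\mu$ and the kernel $d^{-1}\sum_iP_i$ have spectral gap at least $c/(\kappa d)$. Started uniformly in the cell containing the minimizer of $U$, the latter is within $\delta$ of $\tilde\mu$ in total variation after $C\kappa d\{d\log(2/m)+\log(1/\delta)\}$ updates.*

*(ii) If discontinuous Hamiltonian Monte Carlo takes a single integration step with probability $q$, its kernel has norm at most $1-cq/(\Delta^2\kappa)$ on the mean-zero functions in $L^2(\tilde\mu)$.*

**Theorem 2.** *There is a universal constant $C$ with the following property. Fix rationals $0<m<L\le1$ and an integer $\Delta\ge8$ with $\Delta(L-m)^2/m\ge C$. Unless NP = RP, no randomized polynomial-time algorithm samples within total variation distance $1/4$ of $\mu$ for all $U\in\mathcal U(m,L,\Delta)$. This holds already for the explicit potentials (6) and (8) below.*

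For $\kappa\ge2$ we have $(L-m)^2\ge L^2/4$. The two theorems then match up to a universal constant, jointly in $m$, $L$ and $\Delta$. Theorem 2 also shows that good conditioning alone is not enough. For any $\kappa>1$ and any $L\le1$, however small, the problem is hard once $\Delta$ is large.

The threshold concerns the worst case over the class (1), and particular models may be tractable beyond it. Corollary 1 guarantees convergence but does not quantify the additional benefit of long trajectories.

### 2.3. How existing arguments fall short on the lattice

Grid walks for log-concave densities go back to Applegate & Kannan (1991) and Frieze et al. (1994). Their analyses compare the lattice with the continuum cell by cell. Even after subtracting its linear part, $U$ can vary by order $Ld$ over a cell, so such comparisons need a mesh that shrinks polynomially with $d$.

Dimension-free criteria require additional structure. Dobrushin's condition (Wu, 2006) asks for weak dependence. Discrete Bakry–Émery criteria (Boudou et al., 2006; Johnson, 2017; Chen & Wang, 2026) and the hypercube criterion of Anari et al. (2024) are applied through pointwise conditions on second differences.

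Such conditions do not follow from (1). On a block of $\Delta$ coordinates, take $3L|x|^2/8$ and subtract disjoint smooth bumps of height $cL$ at the points $e_i+e_j$, $i\ne j$. The condition number is at most two, yet for large $\Delta$ the matrix of second differences at the origin has an eigenvalue of order $-\Delta L$.

Much more is known for quadratic $U$ (Peikert, 2010; Barvinok, 2022). There, an auxiliary Gaussian variable makes the coordinates conditionally independent, as in the work of Bauerschmidt & Bodineau (2019) on spin systems. Our use of Gaussian smoothing follows that work and the localization schemes of Eldan (2013) and Chen & Eldan (2022). For general $U$ the coordinates remain dependent after conditioning, and most of our proof deals with this dependence.

## 3. Spectral gap on fine lattices via Gaussian smoothing

### 3.1. Separating the smooth and rough parts of the potential

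Call a function *free of $x_j$* if it does not depend on $x_j$, and *local at $k$* if it depends only on the coordinates in $N_k$. By (1), $\partial_kU$ is local at $k$. Let $\bar U(x)=E\,U(x+\xi)$ be the cell average of $U$. Although $U-\bar U$ can be of order $Ld$, it splits into small local pieces.

**Lemma 1.** *There are $C^1$ functions $W_k$, local at $k$, such that $U=\bar U+\sum_kW_k$ and, for all $x,u\in\mathbb R^d$,*

$$|W_k(x)|\le L,\qquad\sum_k\{u\cdot\nabla W_k(x)\}^2\le4L^2|u|^2 .$$

### 3.2. An Efron–Stein inequality with shared terms

Given an observation $y\sim\mathcal N(x,\lambda^{-1}I)$, the conditional law of $x\sim\mu$ is

$$\mu_{\lambda,y}(x)\propto e^{-V(x)},\qquad V(x)=U(x)+\lambda|x-y|^2/2. \tag{4}$$

Write $E_j$ and $\operatorname{var}_j$ for the conditional mean and variance given $x_{-j}$, and put $Q_j=I-E_j$.

**Definition 1.** A distribution on $\mathbb Z^d$ satisfies $\mathrm{ES}(A)$ if the following holds for all square-integrable $f$ and all finite families of square-integrable $g_\alpha$. Suppose that for each $j$ there are numbers $c_{j\alpha}$, with $\sum_\alpha c_{j\alpha}^2\le1$, such that $f-\sum_\alpha c_{j\alpha}g_\alpha$ is free of $x_j$. Then $\operatorname{var}(f)\le A\sum_\alpha\operatorname{var}(g_\alpha)$.

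Two special cases are

$$\operatorname{var}(f)\le A\sum_jE\operatorname{var}_j(f),\qquad \operatorname{var}\Big(\sum_kg_k\Big)\le A\Delta\sum_k\operatorname{var}(g_k)\quad(g_k\text{ local at }k). \tag{5}$$

The first uses the family $Q_jf$. The second uses the family $\Delta^{1/2}g_k$, with coefficients $\Delta^{-1/2}$ for $k\in N_j$. Deducing the second from the first would cost an extra factor $\Delta$ and miss the threshold.

**Proposition 1.** *There are universal constants $K_0\ge1$ and $c_0\in(0,1/K_0]$ such that, if $\Delta L\le c_0$, then $\mu_{\lambda,y}$ satisfies $\mathrm{ES}(4)$ for all $\lambda\in[K_0L,1]$ and all $y$.*

### 3.3. A lattice version of Prékopa's theorem

In continuous space, Prékopa's theorem implies that Gaussian smoothing preserves log-concavity. On the lattice, smoothing recovers it up to a dimension-free error.

**Theorem 3.** *There are universal constants $K,c,C>0$ such that, if $U\in\mathcal U(m,L,\Delta)$ and $\Delta L\le c$, then the density $\nu$ of $\mu*\mathcal N\{0,(KL)^{-1}I\}$ satisfies*

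$$-\nabla^2\log\nu\succeq(m/2-C\Delta L^2)\,I .$$

Theorem 3 shows that conditioning on a noisy observation retains a fraction of order $1/\kappa$ of the variance of any function. Proposition 1 distributes the remaining variance over the coordinates, and Theorem 1 follows. The proofs are in Sections S1–S5 of the supplement.

## 4. Hardness on coarse lattices via aliasing

### 4.1. Reduction from maximum cut

Let $G$ be a graph with $n$ vertices and maximum degree three. There is a universal $\delta_0\in(0,1]$ such that it is NP-hard to find a cut of $G$ within $\delta_0n$ edges of the maximum (Alimonti & Kann, 2000). Call such a cut *good*.

As in the hardness proofs of Sly (2010) and Galanis et al. (2024) for spin systems, we build a distribution whose samples reveal a good cut. The new requirement is that its potential be strongly convex. We use one construction for large $\kappa$ and another for bounded $\kappa$. The notation introduced here is used only in this section and Section S6, and we assume $L\le1$ and $\Delta\ge8$.

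### 4.2. Ill-conditioned targets

Put $b=L/10$ and $\varepsilon=b/(16\pi^2)$, and define

$$\vartheta_b(s)=\sum_{k\in\mathbb Z}e^{-b(k-s)^2/2},\qquad \chi(s)=bs^2/2+\log\vartheta_b(s)+\varepsilon(1+\cos2\pi s).$$

The function $\chi$ is strongly convex. The integral of $e^{-\chi(x-s)}$ over $x\in\mathbb R$ does not depend on $s$, whereas its sum over $x\in\mathbb Z$ equals $\exp\{-\varepsilon(1+\cos2\pi s)\}$. Summing out an integer variable therefore leaves a periodic potential on its location parameter.

Fix a family of 3-regular expanders with Laplacian spectral gap at least a universal $c_*\in(0,1]$ (Hoory et al., 2006). Let $G'$ be a member with $N$ vertices. Set

$$r=\min(\Delta-7,\lfloor1/b\rfloor),\qquad\gamma=\delta_0/6,\qquad \omega^{-1}=\big\lceil\{72/(c_*\gamma^2b)\}^{1/2}\big\rceil .$$

The variables are $y_{ai}$ and $x_{aik}$, for $a\in G$, $i\in G'$ and $1\le k\le r$. Writing $t=\omega y$ and $S(y)=\sum_a\sum_{ii'\in E(G')}(y_{ai}-y_{ai'})^2$, define

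$$U(x,y)=\sum_{a,i,k}\chi(x_{aik}-t_{ai}/2)+\frac b2S(y)+r\varepsilon\Big\{\gamma\sum_i\sum_{aa'\in E(G)}(t_{ai}+t_{a'i})^2+\gamma^2|t|^2\Big\}. \tag{6}$$

**Proposition 2.** *There is a universal $C_1\ge1$ such that, if $\kappa\ge C_1$ and $\Delta L^2/m\ge C_1$, then (6) belongs to $\mathcal U(m,L,\Delta)$. For a suitable $N$ depending only on $L$ and $\Delta$, the signs of the sums $\sum_iy_{ai}$ define a good cut with $\mu$-probability at least $1-2^{-n}$.*

### 4.3. Well-conditioned targets

Now put $b=(L+m)/2$, $\varepsilon=(L-m)/280$ and $r=\lfloor\Delta/5\rfloor$. For a vector $z$ of any length, define

$$F(z)=w\log\{2\cosh(p/w)\},\quad p=\varepsilon\sum_i\Big(z_i-\frac{\sin2\pi z_i}{2\pi}\Big),\quad w=1+\varepsilon\sum_i\sin^2\pi z_i. \tag{7}$$

At integer points $F(z)=\log\{2\cosh(\varepsilon\sum_iz_i)\}$. The obvious extension of this function has curvature proportional to the length of $z$, but (7) has curvature $O(\varepsilon)$ in every dimension. It is an explicit instance of the dimension-free extension phenomenon of Wells (1973).

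Orient the edges of $G$ and attach $r$ variables to each edge. Let $x^a$ list the variables on the edges at vertex $a$, with their signs reversed on incoming edges. Define

$$U(x)=b|x|^2/2-\sum_aF(x^a). \tag{8}$$

**Proposition 3.** *The potential (8) belongs to $\mathcal U(m,L,\Delta)$. Given $x\sim\mu$, draw independent signs $\sigma_a$ with probabilities proportional to $\exp(\varepsilon\sigma_a\sum_ix^a_i)$. There is a universal $C_2\ge1$ such that, if $\Delta(L-m)^2/L\ge C_2$, then $\sigma$ is a good cut with probability at least $1-2^{-n}$.*

Both propositions, and Theorem 2, are proved in Section S6.

---

# Supplement

## S1. Estimates for the full conditionals

For $L\le\lambda\le1$, the next lemma applies to every full conditional of $\mu_{\lambda,y}$. For random variables, $\|\cdot\|$ denotes the $L^2$ norm.

**Lemma S1.** *Let $L\le\lambda\le1$, and let $V\in C^2(\mathbb R)$ satisfy $\lambda\le V''\le\lambda+L$ and have minimizer $z$. Let $X\in\mathbb Z$ have mass function proportional to $e^{-V}$, let $p$ be its embedded density, and put $T=\lambda^{1/2}|X-z|$.*

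*(a) $E\exp(T^2/4)\le C$ and $|V'(X)|\le2\lambda^{1/2}T$. In particular $\operatorname{var}(X)\le C/\lambda$.*

*(b) For $f\in L^2(p)$, we have $\operatorname{var}_p(f)\le C\mathcal D(f)$, where*

$$\mathcal D(f)=\iint\{f(a)-f(a')\}^2\phi_\lambda(a-a')\min\{p(a),p(a')\}\,da\,da' .$$

*If $f$ is $C^1$, then $\mathcal D(f)\le\lambda^{-1}\int f'^2p$.*

*(c) $|E\,V'(X)-\psi_\lambda(z)|\le CL$, where $\psi_\lambda$ depends only on $\lambda$ and $|\psi_\lambda'|\le C\lambda^3$.*

*Proof.* Normalize $V(z)=0$ and put $\sigma=\lambda^{-1/2}\ge1$. Since $\lambda(t-z)^2/2\le V(t)\le\lambda(t-z)^2$, the sum $Z=\sum_ne^{-V(n)}$ lies between $c\sigma$ and $C\sigma$. Also $\sum_ne^{-\lambda(n-z)^2/4}\le C\sigma$. This proves (a).

For (b), let $J=[z-5\sigma,z+5\sigma]$ and subtract from $f$ its $p$-mean over $J$. For $a,a'\in J$, the quantities $p(a)$ and $\phi_\lambda(a-a')$ lie between $c/\sigma$ and $C/\sigma$. Hence $\|f1_J\|^2\le C\mathcal D(f)$.

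For $a\notin J$, obtain $a'$ by moving $a$ towards $z$ by a distance uniform on $[2\sigma,3\sigma]$. The integers nearest to $a$ and $a'$ are at least $\sigma$ apart. They lie on the same side of $z$, at distance at least $3\sigma/2$ from it. Thus $p(a)\le e^{-3/2}p(a')\le p(a')/4$, and for $a\sim p$,

$$E\{f(a')^2;a\notin J\}\le\|f\|^2/4,\qquad E[\{f(a)-f(a')\}^2;a\notin J]\le C\mathcal D(f).$$

The triangle inequality gives $\|f\|\le C\mathcal D(f)^{1/2}+\|f\|/2$, which is the first claim. Since $p$ is unimodal, $\{f(a)-f(a')\}^2\min\{p(a),p(a')\}\le|a-a'|\,|\int_a^{a'}f'^2p|$. Integrating against $\phi_\lambda(a-a')$ gives the second.

For (c), let $\vartheta_\lambda(z)=\sum_ne^{-\lambda(n-z)^2/2}$ and $\psi_\lambda=\vartheta_\lambda'/\vartheta_\lambda$. By Poisson summation,

$$\vartheta_\lambda(z)=(2\pi/\lambda)^{1/2}\Big(1+2\sum_{k\ge1}e^{-2\pi^2k^2/\lambda}\cos2\pi kz\Big), \tag{S1}$$

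so $|\psi_\lambda|+|\psi_\lambda'|\le C\lambda^3$. Write $V(t)=\lambda(t-z)^2/2+w(t)$, so that $w(z)=w'(z)=0$ and $0\le w''\le L$. With $\tau=\lambda^{1/2}|t-z|$, the function $u=e^{-\tau^2/2}(e^{-w}-1)$ satisfies

$$|u|\le(L/\lambda)\tau^2e^{-\tau^2/2},\qquad|u''|\le CL(1+\tau^4)e^{-\tau^2/2}.$$

Therefore $|\sum_nu(n)|\le C\sigma L/\lambda$. Since $\int u'=0$, also $|\sum_nu'(n)|\le\int|u''|\le C\sigma L$. The claim follows from the identity

$$E\,V'(X)-\psi_\lambda(z)=-Z^{-1}\Big\{\sum_nu'(n)+\psi_\lambda(z)\sum_nu(n)\Big\}.\qquad\square$$

## S2. Smooth and rough parts of the potential

*Proof of Lemma 1.* Let $\xi^t=(B_k\xi_k)_k$, where the $B_k$ are independent Bernoulli$(t)$ variables, independent of $\xi$. Define

$$W_{k,t}(x)=E\{U(x+\xi^t)\mid B_k=0\}-E\{U(x+\xi^t)\mid B_k=1\},\qquad W_k=\int_0^1W_{k,t}\,dt .$$

The derivative of $E\,U(x+\xi^t)$ in $t$ is $-\sum_kW_{k,t}(x)$, so $U-\bar U=\sum_kW_k$. If $\xi^t_{-k}$ denotes $\xi^t$ with its $k$th entry set to zero, then

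$$W_{k,t}(x)=-E\int_0^{\xi_k}\partial_kU(x+\xi^t_{-k}+se_k)\,ds .$$

This function is $C^1$ and local at $k$. It is bounded by $L/24$, because $E\xi_k=0$ and $E\xi_k^2=1/12$. Differentiating in the direction $u$ and enlarging the range of integration to $[-1/2,1/2]$ gives

$$\{u\cdot\nabla W_{k,t}(x)\}^2\le E\big[\{\nabla^2U(x+\xi^t)u\}_k^2\mid B_k=1\big]\le t^{-1}E\big[\{\nabla^2U(x+\xi^t)u\}_k^2\big].$$

The sum over $k$ is at most $L^2|u|^2/t$. Minkowski's inequality and $\int_0^1t^{-1/2}dt=2$ complete the proof. $\square$

In the rest of this section and in Sections S3 and S4, $x\sim\mu_{\lambda,y}$ with $L\le\lambda\le1$, and $\theta=x+\xi$. The cell average $\bar V$ of $V$ satisfies $\nabla\bar V=\nabla\bar U+\lambda(x-y)$.

**Lemma S2.** *If $u$ is a bounded vector-valued function free of $x_j$, then*

$$E\operatorname{var}_j(u\cdot\nabla\bar U)\le C\lambda^{-1}E\big[\{\nabla^2U(\theta)u\}_j^2\big].$$

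*The same holds with $V$ in place of $U$.*

*Proof.* Fix $x_{-j}$, and let $f(\theta_j)$ be the average of $u\cdot\nabla U(\theta)$ over $\xi_{-j}$. Then $u\cdot\nabla\bar U(x)=E\{f(\theta_j)\mid x_j\}$, whose variance is at most that of $f(\theta_j)$. Apply Lemma S1(b), and then Jensen's inequality to $f'^2$. $\square$

## S3. Proof of Proposition 1

We use the basic identity of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022; Chen & Eldan, 2022). Let $x\sim\mu_{\lambda,y}$ with $\lambda\ge0$, and observe $sx+B_s$ for $0\le s\le t-\lambda$, where $B$ is an independent Brownian motion. The conditional law of $x$ is $\mu_{t,y_t}$ for a random $y_t$. Denote its variances and covariances by the subscript $t$. For square-integrable $f$, the function $t\mapsto E\operatorname{var}_t(f)$ is absolutely continuous, and

$$-\frac d{dt}E\operatorname{var}_t(f)=E|\operatorname{cov}_t(f,x)|^2 . \tag{S2}$$

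**Step 1: $\mu_{1,y}$ satisfies $\mathrm{ES}(3)$.** Fix $i\ne j$ and condition on all the other coordinates. Let $\mathcal K$ be conditional expectation given $x_j$, acting on mean-zero functions of $x_i$. If $j\notin N_i$, then $\mathcal K=0$.

In general, the conditional law of $x_i$ is defined for real $x_j$. For 1-Lipschitz $f$, the derivative of $E\{f(x_i)\mid x_j\}$ in $x_j$ is $-\operatorname{cov}_i(f,\partial_jV)$. As $\partial_jV$ is $L$-Lipschitz in $x_i$, this is at most $L\operatorname{var}_i(x_i)\le CL$ in absolute value. So $\mathcal K$, and by symmetry $\mathcal K^*$, multiply Lipschitz constants by at most $CL$. For mean-zero 1-Lipschitz $f$ and every $k$,

$$\|(\mathcal K^*\mathcal K)^kf\|\le(CL)^{2k}\operatorname{var}(x_i)^{1/2}.$$

Lipschitz functions are dense, so the spectral theorem gives $\|\mathcal K\|\le CL$. This is less than one if $c_0$ is small.

We next use the two-projection inequality of Fannes et al. (1992), whose short proof we include. Since $\|\mathcal K\|<1$, a square-integrable function of $(x_i,x_j)$ can be written as $u=\text{const}+a(x_i)+b(x_j)+u_0$. Here $a$ and $b$ have mean zero, and $u_0$ is orthogonal to all functions of one variable. Then $Q_iu=a-\mathcal Ka+u_0$ and $Q_ju=b-\mathcal K^*b+u_0$, so

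$$\langle Q_iu,Q_ju\rangle=\|u_0\|^2-\big\langle\mathcal K(I-\mathcal K^*\mathcal K)^{1/2}a,\,(I-\mathcal K\mathcal K^*)^{1/2}b\big\rangle\ge-\|\mathcal K\|\,\|Q_iu\|\,\|Q_ju\|.$$

By Cauchy–Schwarz, the resulting bound survives averaging over the other coordinates.

Put $Q=\sum_jQ_j$. If $c_0$ is small, the negative terms among the $\langle Q_iu,Q_ju\rangle$ have total absolute value at most $C\Delta L\sum_j\|Q_ju\|^2\le\langle u,Qu\rangle/2$. Hence

$$\|Qu\|^2\ge\langle u,Qu\rangle/2,\qquad\sum_{i,j}|\langle Q_iu,Q_ju\rangle|\le\|Qu\|^2+\langle u,Qu\rangle\le3\|Qu\|^2 .$$

The kernel of $Q$ consists of the constants, so the first inequality makes $Q$ invertible on mean-zero functions.

Take $f$, $g=(g_\alpha)$ and $c_j=(c_{j\alpha})$ as in Definition 1, with $f$ and $g$ centred, and write $f=Qu$. Functions free of $x_j$ are orthogonal to $Q_ju$. Therefore

$$\|f\|^2=\sum_j\langle f,Q_ju\rangle=E\Big(g\cdot\sum_jc_jQ_ju\Big)\le(E|g|^2)^{1/2}\,3^{1/2}\|f\|,$$

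which is $\mathrm{ES}(3)$.

**Step 2: a covariance estimate.** Suppose that $\mu_{t,y}$ satisfies $\mathrm{ES}(8)$, where $L\le t\le1$, and let $v$ be a unit vector. Lemma 1, Lemma S2 and (5) give

$$\operatorname{var}(v\cdot\nabla U)\le2\operatorname{var}(v\cdot\nabla\bar U)+2\operatorname{var}\Big(\sum_kv\cdot\nabla W_k\Big)\le C(L^2/t+\Delta L^2).$$

Let $\eta_j=E_j(\partial_jV)$, which is local at $j$. By Lemma S1(c), $|\eta_j-\psi_t(z_j)|\le CL$, where $z_j(x_{-j})$ minimizes $V$ along the $j$th coordinate. By implicit differentiation, $z_j$ is $(L/t)$-Lipschitz in each coordinate of $N_j$ and free of the others.

The first inequality of (5) and Lemma S1(a) now yield $\operatorname{var}\{\psi_t(z_j)\}\le C\Delta L^2t^3$. The second inequality of (5) then yields $\operatorname{var}(v\cdot\eta)\le C(\Delta L^2+\Delta^2L^2t^3)$. So the vector $G=\nabla U-\eta$ satisfies

$$t^{-2}\operatorname{cov}(G)\preceq\beta(t)I,\qquad\beta(t)=C\big(L^2t^{-3}+\Delta L^2t^{-2}+\Delta^2L^2\big). \tag{S3}$$

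Choose $K_0$ large and $c_0$ small, so that

$$\int_{K_0L}^1\beta(t)\,dt\le C(K_0^{-2}+c_0+c_0^2)\le1/15 .$$

**Step 3: improving the constant.** Let $\lambda\ge K_0L$, and suppose that $\mu_{t,y}$ satisfies $\mathrm{ES}(8)$ for all $t\in[\lambda,1]$ and all $y$. We show that $\mu_{\lambda,y}$ satisfies $\mathrm{ES}(4)$.

Take $f,g,c_j$ as in Definition 1. Under $\mu_{t,y_t}$, the vector $\tilde s=t(x-y_t)+G$ has entries $\tilde s_j=Q_j\partial_jV$. Hence $\operatorname{cov}_t(f,\tilde s_j)=c_j\cdot\operatorname{cov}_t(g,\tilde s_j)$, and so

$$|\operatorname{cov}_t(f,\tilde s)|^2\le\sum_\alpha|\operatorname{cov}_t(g_\alpha,\tilde s)|^2 .$$

Substitute the definition of $\tilde s$ on both sides. The triangle inequality and (S3) give

$$|\operatorname{cov}_t(f,x)|^2\le3\sum_\alpha|\operatorname{cov}_t(g_\alpha,x)|^2+3\beta(t)\Big\{\operatorname{var}_t(f)+\sum_\alpha\operatorname{var}_t(g_\alpha)\Big\}.$$

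Put $a(t)=E\operatorname{var}_t(f)$ and $b(t)=\sum_\alpha E\operatorname{var}_t(g_\alpha)$. Both are nonincreasing. Integrating with (S2),

$$a(\lambda)-a(1)\le3\{b(\lambda)-b(1)\}+\{a(\lambda)+b(\lambda)\}/5 .$$

Step 1 gives $a(1)\le3b(1)$, so $a(\lambda)\le4b(\lambda)$.

**Step 4: continuation.** Comparing $V$ with quadratics about its minimizer gives a finite $M=M(d,L)$ such that the covariance of $\mu_{t,y}$ is at most $MI$ for all $t\in[L,1]$ and all $y$. By (S2), $-a'\le Ma$.

Suppose that $\mathrm{ES}(4)$ holds on $[\lambda,1]$ for all $y$. Let $\max\{K_0L,\lambda-M^{-1}\log2\}\le t\le\lambda$, and start the localization at $t$. Then

$$a(t)\le2a(\lambda)\le8b(\lambda)\le8b(t).$$

So $\mathrm{ES}(8)$ holds on the larger interval, and Step 3 improves it to $\mathrm{ES}(4)$. Starting from Step 1, finitely many repetitions reach $K_0L$. $\square$

## S4. Proof of Theorem 3

Assume that $\Delta L\le c_0$, $\lambda\ge K_0L$ and $\Delta\lambda\le1$, so that $\mu_{\lambda,y}$ satisfies $\mathrm{ES}(4)$. No constant below depends on the ratio $\lambda/L$ until we fix it at the end.

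### S4.1. Summation by parts

Define

$$D_if(x)=\frac{f(x+e_i)-f(x-e_i)}2,\qquad q_i^\pm=e^{V(x)-V(x\pm e_i)},\qquad s_i=\frac{q_i^--q_i^+}2 .$$

Shifting the sum gives $E f(x\pm e_i)=E(fq_i^\mp)$. Hence $Eq_i^\pm=1$, $Es_i=0$ and $E(s_if)=E(D_if)$. All the sums below converge, because the functions involved grow at most exponentially.

We have $q_i^\pm=\exp(\mp D_iV-\delta_i)$ with $0\le\delta_i\le\lambda$, so $s_i=e^{-\delta_i}\sinh(D_iV)$. Also $|D_iV-\partial_iV|\le\lambda$. By Lemma S1(a),

$$\|q_i^\pm-1\|\le C\lambda^{1/2},\qquad\|s_i-D_iV\|\le C\lambda^{3/2},\qquad\|s_i-\partial_iV\|\le C\lambda. \tag{S4}$$

Each of these functions is local at $i$. For a vector $u$, Lemma 1 gives

$$u\cdot s=u\cdot\nabla\bar V+\sum_lR_l(u),\qquad R_l(u)=u\cdot\nabla W_l+u_l(s_l-\partial_lV). \tag{S5}$$

If $u$ is possibly random and $|u_i|\le w_i$ for a fixed vector $w$, then Lemma 1 and (S4) imply

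$$\sum_l\|R_l(u)\|^2\le C\lambda^2|w|^2. \tag{S6}$$

For fixed $u$, the function $R_l(u)$ is local at $l$. By (5), Lemma S2 and $\Delta\lambda\le1$,

$$\operatorname{var}\Big\{\sum_lR_l(u)\Big\}\le C\Delta\lambda^2|u|^2,\qquad\|u\cdot s\|^2\le C\lambda|u|^2. \tag{S7}$$

### S4.2. The rough part is nearly orthogonal to linear functions

Fix a unit vector $v$, and put $\ell=v\cdot(x-Ex)$ and $R=\sum_lR_l(v)$. By (5) and Lemma S1(a), $\|\ell\|\le C\lambda^{-1/2}$. Cauchy–Schwarz would bound $\operatorname{cov}(\ell,R)$ by $C(\Delta\lambda)^{1/2}$. Reaching the threshold requires the square of this bound.

**Lemma S3.** $|\operatorname{cov}(\ell,R)|\le C\Delta\lambda$.

*Proof.* Central differences are exact on quadratics, so

$$R=\sum_iv_i(s_i-D_iV)+\sum_iv_i(D_i\bar U-\partial_i\bar U)+\sum_k\sum_{i\in N_k}v_iD_iW_k .$$

By (5) and (S4), the first sum contributes at most $C\Delta^{1/2}\lambda$ to $|\operatorname{cov}(\ell,R)|$.

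For the second sum, let

$$b_i(x)=\tfrac12\{\bar U(x)+\bar U(x+e_i)\}-E\,U(x+\xi_{-i}+e_i/2).$$

This compares an average of $U$ over a segment of length two in direction $e_i$ with its value at the midpoint. It is therefore local at $i$ and bounded by $L$. Moreover, $D_i\bar U(x)-\partial_i\bar U(x)=b_i(x)-b_i(x-e_i)$. After a shift, the contribution of the second sum is

$$E\Big\{\ell\sum_iv_ib_i(1-q_i^+)\Big\}-\sum_iv_i^2E(b_iq_i^+).$$

By (5) and (S4), its absolute value is at most $C\Delta^{1/2}L$.

For the third sum, let $v^k$ be $v$ with the entries outside $N_k$ set to zero, so that $\sum_k|v^k|^2\le\Delta$. Shifting gives

$$E(\ell D_iW_k)=E(\ell W_ks_i)-v_iE\{W_k(q_i^++q_i^-)/2\}.$$

The last terms contribute at most $\Delta L$ in total. It remains to bound $E(\ell\Gamma)$, where $\Gamma=\sum_kW_k\,v^k\cdot s$. It suffices to prove

$$\operatorname{var}(\Gamma)\le C\Delta^2L^2\lambda. \tag{S8}$$

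Put $u=\sum_kW_kv^k$, so that $|u_i|\le\Delta L|v_i|$. Put $u^{(j)}=\sum_{k\notin N_j}W_kv^k$, which is free of $x_j$. Apply (S5) to $u^{(j)}\cdot s$, and note that $R_l(u^{(j)})$ is free of $x_j$ when $l\notin N_j$. Up to a function free of $x_j$, the variable $\Gamma$ therefore equals

$$\sum_{k\in N_j}W_k\,v^k\cdot s+Q_j(u^{(j)}\cdot\nabla\bar V)+\sum_{l\in N_j}R_l(u)-\sum_{k,l\in N_j}W_kR_l(v^k).$$

The terms come from four families, indexed by $k$, $j$, $l$ and $(k,l)$. For each $j$, at most $n_1=\Delta$, $n_2=1$, $n_3=\Delta$ and $n_4=\Delta^2$ members of the respective families appear. Multiply the $a$th family by $(4n_a)^{1/2}$, and use the coefficients $\pm(4n_a)^{-1/2}$ in Definition 1. This gives

$$\operatorname{var}(\Gamma)\le16\Big\{\Delta L^2\sum_k\|v^k\cdot s\|^2+\sum_jE\operatorname{var}_j(u^{(j)}\cdot\nabla\bar V)+\Delta\sum_l\|R_l(u)\|^2+\Delta^2L^2\sum_{k,l}\|R_l(v^k)\|^2\Big\}.$$

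By (S7), the first term is at most $C\Delta^2L^2\lambda$. By (S6), the third and fourth are at most $C\Delta^3L^2\lambda^2\le C\Delta^2L^2\lambda$.

For the second term, let $H=\nabla^2V(\theta)$, whose operator norm is at most $2\lambda$. Since $u^{(j)}=u-\sum_{k\in N_j}W_kv^k$,

$$\sum_j(Hu^{(j)})_j^2\le2|Hu|^2+2\Delta L^2\sum_k|Hv^k|^2\le16\lambda^2\Delta^2L^2 .$$

Lemma S2 bounds the second term by $C\Delta^2L^2\lambda$. This proves (S8). $\square$

### S4.3. Curvature of the smoothed distribution

Let $g=v\cdot\nabla\bar U$, $h(\theta)=\nabla^2U(\theta)v$ and $\zeta=E\{v\cdot h(\theta)\}\ge m$. Since $0\preceq\nabla^2U\preceq LI$, we have $E|h(\theta)|^2\le L\zeta$. Lemma S2 and (5) give

$$\operatorname{var}(g)\le CL\zeta/\lambda. \tag{S9}$$

Next, $E(D_jg)=E\,h_j(\theta+\tau e_j)$, where $\tau$ is independent and uniform on $[-1,1]$. At any point in the cell of $x$, the ratio of the density of $\theta+\tau e_j$ to that of $\theta$ is a convex combination of $q_j^-(x)$, $1$ and $q_j^+(x)$. By (S4),

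$$|E(D_jg)-Eh_j(\theta)|\le C\lambda^{1/2}\|h_j(\theta)\| .$$

Multiplying by $v_j$ and summing,

$$\operatorname{cov}(v\cdot s,g)\ge\zeta-C(\lambda L\zeta)^{1/2}\ge3\zeta/4-C\lambda^2. \tag{S10}$$

By (S5), $v\cdot s$ equals $\lambda\ell+g+R$ up to a constant. Summation by parts gives $\operatorname{cov}(v\cdot s,\ell)=1$. Using (S7), (S9), (S10) and Lemma S3,

$$\begin{aligned}\lambda-\lambda^2\operatorname{var}(\ell)&=\lambda\operatorname{cov}(\ell,g)+\lambda\operatorname{cov}(\ell,R)\\&=\operatorname{cov}(v\cdot s,g)-\operatorname{var}(g)-\operatorname{cov}(R,g)+\lambda\operatorname{cov}(\ell,R)\\&\ge(3/4-CL/\lambda)\zeta-C\Delta\lambda^2 .\end{aligned}$$

Now fix $\lambda=KL$, with $K\ge K_0$ so large that $C/K\le1/4$. The standing assumptions hold if $\Delta L\le\min(c_0,1/K)$, and the right-hand side is then at least $m/2-CK^2\Delta L^2$.

Finally, differentiating under the sum shows that the density $\nu_t$ of $\mu*\mathcal N(0,t^{-1}I)$ satisfies

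$$-\nabla^2\log\nu_t(y)=tI-t^2\operatorname{cov}_{\mu_{t,y}}(x). \tag{S11}$$

Taking $t=\lambda$ proves the theorem. $\square$

## S5. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Since $\Delta L\le\Delta L^2/m$, Proposition 1 and Theorem 3 apply when $c$ is small. With $\lambda=KL$, they give $\mathrm{ES}(4)$ for every $\mu_{\lambda,y}$, and $-\nabla^2\log\nu_\lambda\succeq(m/4)I$.

If a density satisfies $-\nabla^2\log\nu\succeq a^{-1}I$, its convolution with $\mathcal N(0,sI)$ satisfies the same bound with $a+s$ in place of $a$ (Saumard & Wellner, 2014). Hence $-\nabla^2\log\nu_t\succeq(4/m+1/t)^{-1}I$ for $0<t\le\lambda$. By (S11),

$$\operatorname{cov}_{\mu_{t,y}}(x)\preceq(t+m/4)^{-1}I .$$

Letting $t\to0$ with $y=0$ gives the covariance bound.

Start the localization at $\mu$, so that $Y=y_\lambda=x+B_\lambda/\lambda$. Then (S2) and Grönwall's inequality give, for functions of $x$,

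$$\operatorname{var}(f)\le(1+4K\kappa)\,E\operatorname{var}(f\mid Y). \tag{S12}$$

For a function of $\theta=x+\xi$, write $\operatorname{var}(f)=E\operatorname{var}(f\mid\xi)+\operatorname{var}\{E(f\mid\xi)\}$. By (S12) and (5), the first term is at most $C\kappa\sum_jE\operatorname{var}(f\mid Y,\xi,x_{-j})$. By Jensen's inequality and the ordinary Efron–Stein inequality for $\xi$, the second is at most $\sum_jE\operatorname{var}(f\mid Y,x,\xi_{-j})$. Conditioning on less increases the expected conditional variance, so

$$\operatorname{var}(f)\le C\kappa\sum_jE\operatorname{var}(f\mid Y,\theta_{-j}).$$

Let $p(\theta,y)$ be the joint density of $(\theta,Y)$. By Lemma S1(b), the $j$th summand is at most

$$C\iiint\{f(\theta+te_j)-f(\theta)\}^2\phi_\lambda(t)\min\{p(\theta,y),p(\theta+te_j,y)\}\,dt\,d\theta\,dy .$$

The integral of the minimum over $y$ is at most $\min\{\tilde\mu(\theta),\tilde\mu(\theta+te_j)\}$, and $\phi_\lambda\le K^{1/2}\phi_L$. Comparing with (2) proves (3). $\square$

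*Proof of Corollary 1.* For any density $p$, the kernels $\phi_L(a-a')$ and $\min\{p(a),p(a')\}$ are positive semidefinite, and so is their product. Thus $0\preceq P_i\preceq I$. Since $P_i$ fixes functions of $\theta_{-i}$, it follows that $\mathcal E_i(f)\le E\operatorname{var}(f\mid\theta_{-i})$. Both gap bounds in (i) now follow from (3).

The lattice point $x_0$ nearest to the minimizer of $U$ satisfies

$$\mu(x_0)\ge e^{-Ld/8}\{1+(2\pi/m)^{1/2}\}^{-d}.$$

The initial $\chi^2$ divergence is at most $1/\mu(x_0)$, which gives the mixing time.

For (ii) we adapt the argument of Anshu et al. (2016). Label the coordinates in any order, take $f_0$ with mean zero, and put $f_k=P_kf_{k-1}$. Since $0\preceq P_k\preceq I$,

$$\|f_k-f_{k-1}\|^2\le\mathcal E_k(f_{k-1})\le\|f_{k-1}\|^2-\|f_k\|^2 .$$

If $k=j$ or $k\notin N_j$, then $P_k$ commutes with $P_j$ and does not increase $\mathcal E_j$. Otherwise, the $k$th step increases the seminorm $\mathcal E_j^{1/2}$ by at most $\|f_k-f_{k-1}\|$. Starting from $f_{j-1}$, we obtain

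$$\mathcal E_j(f_d)^{1/2}\le\sum_{k\in N_j}\mathcal E_k(f_{k-1})^{1/2}.$$

Square, sum over $j$ and apply (3) to get $\|f_d\|^2\le C\kappa\Delta^2(\|f_0\|^2-\|f_d\|^2)$. Every sweep therefore has norm at most $1-c/(\Delta^2\kappa)$ on mean-zero functions. Iterations with any other number of steps preserve $\tilde\mu$ and have norm at most one. Averaging proves (ii). $\square$

## S6. Proofs of the hardness results

### S6.1. Proof of Proposition 2

**Membership in the class.** Each $x_{aik}$ interacts only with itself and $y_{ai}$. Each $y_{ai}$ interacts with at most $r+7\le\Delta$ variables, itself included.

Put $h=r\varepsilon$. Then $h\le1/(16\pi^2)$, $\omega^2\le b$ and $r\omega^2\le1$. By (S1), $|(\log\vartheta_b)''|\le100e^{-2\pi^2/b}\le b/4$. Hence $b/2\le\chi''\le3b/2$.

Consider a unit direction $(x,y)$ and put $A=\sum_{a,i,k}(x_{aik}-\omega y_{ai}/2)^2$. Since $r\omega^2\le1$, we have $A\le2$ and $A+|y|^2\ge1/2$. The second derivative of (6) in this direction is at most

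$$3bA/2+6b+2h\omega^2(6\gamma+\gamma^2)\le10b=L .$$

It is at least

$$bA/2+2h\gamma^2\omega^2|y|^2\ge h\gamma^2\omega^2\ge crb^2\ge c\min(\Delta L^2,L),$$

which is at least $m$ when $C_1$ is large.

**The law of the averages.** Summing out $x$ shows that $y$ has mass function proportional to $\exp\{-bS(y)/2-h\sum_i\Phi(t_{\cdot i})\}$, where, for $z\in\mathbb R^n$,

$$\Phi(z)=\sum_a(1+\cos\pi z_a)+\gamma\sum_{aa'\in E(G)}(z_a+z_{a'})^2+\gamma^2|z|^2 .$$

Let $\bar t=N^{-1}\sum_it_{\cdot i}$. The Hessian of $\Phi$ has norm at most $24$. Expanding about $\bar t$ and using the spectral gap of $G'$,

$$h\Big|\sum_i\Phi(t_{\cdot i})-N\Phi(\bar t)\Big|\le12h\omega^2S(y)/c_*\le\eta\,bS(y)/2,\qquad\eta=h\gamma^2/3. \tag{S13}$$

The vectors $y$ with a given $\bar t$ form a coset of the lattice $\Lambda=\{y\in\mathbb Z^{nN}:\sum_iy_{ai}=0\text{ for all }a\}$. The form $S$ is positive definite on the span of $\Lambda$, and depends only on the projection of $y$ onto that span. Put $Z(s)=\sum_{y\in\Lambda}e^{-sS(y)}$. We use two standard consequences of Poisson summation (Banaszczyk, 1993). The sum of $e^{-sS}$ over any coset is at most $Z(s)$, and $Z(s)\le(s'/s)^{nN/2}Z(s')$ for $0<s\le s'$.

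Let $z^*\in\{\pm1\}^n$ be a maximum cut. Since $1/\omega$ is an integer, the coset with $\bar t=z^*$ contains the vector $y_{ai}=z_a^*/\omega$, whose projection is zero. The sum of $e^{-sS}$ over this coset is therefore exactly $Z(s)$. By (S13), for every $z\in(\omega/N)\mathbb Z^n$,

$$\operatorname{pr}(\bar t=z)\le\frac{\operatorname{pr}(\bar t=z)}{\operatorname{pr}(\bar t=z^*)}\le\Big(\frac{1+\eta}{1-\eta}\Big)^{nN/2}e^{-hN\{\Phi(z)-\Phi(z^*)\}}\le e^{-hN\{\Phi(z)-\Phi(z^*)-\gamma^2n\}}. \tag{S14}$$

**Decoding the cut.** Let $u(z)$ be the number of edges whose endpoints have the same sign, with zero counted as positive. Then $\Phi(z^*)=4\gamma u(z^*)+\gamma^2n$.

Let $d_a\in[0,1]$ be the distance from $z_a$ to the odd integers. We have $1+\cos\pi z_a\ge2d_a^2$ and $|z_a|\ge1-d_a$. Each edge counted by $u(z)$ therefore has $(z_a+z_{a'})^2\ge4-4(d_a+d_{a'})$. Consequently,

$$\Phi(z)\ge4\gamma u(z)+\sum_a(2d_a^2-12\gamma d_a)+\gamma^2|z|^2\ge4\gamma u(z)-18\gamma^2n+\gamma^2|z|^2 .$$

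If the cut defined by $z$ is not good, then $u(z)\ge u(z^*)+6\gamma n$. The bound (S14) is then at most $\exp\{-hN\gamma^2(4n+|z|^2)\}$. Summing over $z$ bounds the failure probability by

$$\Big[e^{-4h\gamma^2N}\Big\{1+\Big(\frac{\pi N}{h\gamma^2\omega^2}\Big)^{1/2}\Big\}\Big]^n .$$

This is at most $2^{-n}$ once $N$ is large enough, depending only on $L$ and $\Delta$. $\square$

### S6.2. Proof of Proposition 3

Write $k(u)=\log(2\cosh u)$ and $u=p/w$. Differentiating (7),

$$\nabla^2F=k'(u)\nabla^2p+\{k(u)-uk'(u)\}\nabla^2w+\frac{k''(u)}w(\nabla p-u\nabla w)(\nabla p-u\nabla w)^{\mathsf T}.$$

We have $|k'|\le1$, $0\le k-uk'\le\log2$ and $(1+u^2)k''\le1$. The matrices $\nabla^2p$ and $\nabla^2w$ are diagonal, with norms at most $2\pi\varepsilon$ and $2\pi^2\varepsilon$. Also

$$|\nabla p|^2=4\varepsilon^2\sum_i\sin^4\pi z_i\le4\varepsilon w,\qquad|\nabla w|^2=\pi^2\varepsilon^2\sum_i\sin^22\pi z_i\le4\pi^2\varepsilon w .$$

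Thus $\nabla^2F$ has norm at most $(2\pi+2\pi^2\log2+4+4\pi^2)\varepsilon\le70\varepsilon$.

Each variable occurs in two of the vectors $x^a$. The Hessian of (8) is therefore within $140\varepsilon=(L-m)/2$ of $bI$. Each variable interacts only with the variables on at most five edges, and $5r\le\Delta$. So $U\in\mathcal U(m,L,\Delta)$.

On the lattice, $e^{F(x^a)}=\sum_{\sigma_a=\pm1}\exp(\varepsilon\sigma_a\sum_ix_i^a)$. The joint law of $(x,\sigma)$ is therefore proportional to

$$\prod_{e=(a,a')}\ \prod_{k=1}^r\exp\{-bx_{ek}^2/2+\varepsilon(\sigma_a-\sigma_{a'})x_{ek}\}.$$

Summing out $x$ gives $\operatorname{pr}(\sigma)\propto e^{\beta\operatorname{cut}(\sigma)}$ with $\beta=r\log E\cosh(2\varepsilon X)$, where $X\in\mathbb Z$ has mass function proportional to $e^{-bX^2/2}$. Since $\varepsilon^2\le b\le1$ and $EX^2\ge c/b$,

$$\beta\ge r\log(1+2\varepsilon^2EX^2)\ge cr\varepsilon^2/b\ge c\Delta(L-m)^2/L .$$

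The probability that $\sigma$ is not good is at most $2^ne^{-\beta\delta_0n}$, which is at most $2^{-n}$ when $C_2$ is large. $\square$

### S6.3. Proof of Theorem 2

Take $C=C_1C_2$. If $\kappa\ge C_1$, Proposition 2 applies. Otherwise $\Delta(L-m)^2/L\ge C/\kappa\ge C_2$, and Proposition 3 applies.

In either case the potential has $O(n)$ variables and can be written down in polynomial time. It and its first two derivatives can be evaluated to any precision in polynomial time. A polynomial-time sampler with total variation error at most $1/4$ would therefore produce a good cut with probability at least $2/3$ for all large $n$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence NP = RP. $\square$
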